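# Memory Analysis of Co-Evolutionary Algorithms: Approximating Every Zero-Sum Game in Almost Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-evolutionary algorithms use archives to avoid forgetting good strategies. A pure Nash equilibrium fits in one pair of individuals. In a general zero-sum game on $n$-bit strategies, however, even an approximate equilibrium can need $\Omega(n)$ individuals, and listing them takes $\Omega(n^2)$ bits.

We prove that far less memory suffices. For payoffs in $[0,1]$, we give a deterministic algorithm that generates an $\varepsilon$-equilibrium of every such game with $O(\varepsilon^{-2}n\log(n/\varepsilon))$ bits of working memory. For fixed $\varepsilon$, the value of an $N\times N$ matrix game can therefore be approximated in deterministic space $O(\log N\log\log N)$. The best earlier bound known to us is $O(\log^2N)$. Given a read-only table of random bits, a simple knockout algorithm reaches expected error $\varepsilon$ with only $O(n)$ bits, again for fixed $\varepsilon$. Both algorithms take time exponential in $n$, which is unavoidable for arbitrary games.

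These algorithms recreate individuals instead of storing them. We also show that no constant population size suffices for algorithms that only observe payoffs and apply unary unbiased mutation. For each population size there is a win/lose game on which all such algorithms have almost maximal expected regret, however long they run.

## CCS CONCEPTS

• **Theory of computation → Optimization with randomized search heuristics**; Algorithmic game theory.

## KEYWORDS

Competitive coevolution, Archives, Maximin optimisation, Space complexity

## 1 INTRODUCTION

Competitive co-evolutionary algorithms (CoEAs) search for strategies in games that are too large to write down. They evaluate an individual against the current opponents, so a good individual may be lost when the opponents change. The usual remedy is an archive, such as the hall of fame [21], the Nash memory [9] or the incremental Pareto-coevolution archive [4]. General guarantees of progress typically allow the archive to keep growing [8].

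Runtime analysis has made forgetting precise. Following Lehre [15], Hevia Fajardo, Lehre and Lin [13] studied a (1+1)-type CoEA called RLS-PD on instances of a bilinear game. It finds the pure Nash equilibrium in expected time $O(n^{1.5})$, but then leaves it and accumulates large regret. Lehre and Lin [16] added tail bounds. In [13], the regret is bounded by adding an archive that holds at most one pair until the equilibrium appears. That paper asks whether other CoEAs, including population-based ones, also forget. We study the general question behind these results: how much memory does co-evolution need to play an arbitrary game well?

For mixed equilibria, the natural answer is $\Theta(n)$ individuals. With payoffs in $[0,1]$, an $\varepsilon$-optimal mixture of $O(n/\varepsilon^2)$ strategies always exists [1, 18], and $\Omega(n)$ strategies can be necessary for small constant $\varepsilon$ [1, 7]. Exhaustive search over such mixtures uses $O(n^2/\varepsilon^2)$ bits. For fixed $\varepsilon$, multiplicative weights [10, 12] also give a quadratic bound, whether the sampled strategies are stored or the weights are recomputed recursively. We know of no subquadratic bound.

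Memory restrictions have been studied in black-box optimisation [5, 6, 24] and in online learning [19]. The former concerns a single fitness function. In the latter, a learner cannot revisit old payoffs, whereas a CoEA can replay any match whose players it can recreate.

### 1.1 Our Contributions

First, we analyse a CoEA that selects its champions by knockout tournaments (Theorem 3.1). If its random choices are available in a read-only table, it runs in $O(n)$ bits for fixed accuracy. This is the size of a constant number of individuals. The reason is that the payoff between two tournament winners can be computed without first identifying either winner.

Second, we remove the table and all randomness, at the cost of a factor $O(\log n)$ in memory (Theorem 4.1). This is our main result. For fixed accuracy, it reduces the memory needed for arbitrary games from the size of $O(n)$ individuals to the size of $O(\log n)$ individuals.

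Finally, we show that bounded populations cannot solve all games using payoffs and unary unbiased mutation alone (Theorem 5.1). This answers the question from [13] for all such CoEAs, in the worst case over games. If new individuals are sampled uniformly, $\Omega(\sqrt{n/\log n})$ of them must be stored.

Several ingredients come from earlier work:

- The regret calculations are those of multiplicative weights [10], and the knockout recursion resembles Valiant's formulae for majority [25].
- Reversible expander steps in a shared register were used by Reingold [20].
- Saks and Zhou [22] reused a seed by making intermediate results essentially independent of it. They used random rounding, while we average over all seeds.
- Random rescaling followed by hashing is the idea of precision sampling [2].
- Our lower bound combines secret sharing [23] with hidden linear shifts in the style of Cai, Fürer and Immerman [3].

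## 2 PRELIMINARIES

### 2.1 Games, Regret and Memory

A game is a function $g:\{0,1\}^n\times\{0,1\}^n\to[0,1]$. The *predator* $x$ maximises $g(x,y)$ and the *prey* $y$ minimises it. We write $N:=2^n$ and $[K]:=\{1,\dots,K\}$, and $\|\cdot\|$ denotes the $\ell_1$-norm. Throughout, $0<\varepsilon\le1/2$.

We extend $g$ bilinearly to distributions and define
$$\mathrm{val}:=\max_p\min_y g(p,y),\qquad \mathrm{Gap}(p,q):=\max_x g(x,q)-\min_y g(p,y).$$
The pair $(p,q)$ is an *$\varepsilon$-equilibrium* if its gap is at most $\varepsilon$. We always have $|g(p,q)-\mathrm{val}|\le\mathrm{Gap}(p,q)$. A list of strategies is identified with the uniform distribution on its entries.

The *total regret* of predators $x_1,\dots,x_H$ is
$$R(H):=H\cdot\mathrm{val}-\min_y\sum_{t=1}^H g(x_t,y).$$
Unlike in [13], the minimum is outside the sum, since every single predator may be exploitable. Repeating the predator list of an $\varepsilon$-equilibrium gives $\limsup_H R(H)/H\le\varepsilon$.

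An algorithm accesses $g$ by queries and may read each payoff to any precision. Its *memory* is its entire workspace, including queries, counters and the recursion stack. Output is write-only and is not counted. A single query takes $2n$ bits. In the worst case $\Omega(N)$ queries are needed, as is seen when one unknown predator always wins and all others always lose.

### 2.2 Tools

For a real vector $z$, let $\mathrm{lse}(z):=\ln\sum_re^{z_r}$ and $\mathrm{soft}(z)_r:=e^{z_r-\mathrm{lse}(z)}$. Differentiating along a segment gives
$$|\mathrm{lse}(z)-\mathrm{lse}(z')|\le\|z-z'\|_\infty,\qquad \|\mathrm{soft}(z)-\mathrm{soft}(z')\|\le2\|z-z'\|_\infty.\tag{1}$$

We use two standard constructions. A random affine map $\{0,1\}^n\to\{0,1\}^\ell$ with a Toeplitz matrix has uniform, pairwise independent values. It can be stored and evaluated in $O(n+\ell)$ bits. The second construction is a power of the Margulis–Gabber–Galil expander, whose edges are given by eight affine bijections of $(\mathbb Z/2^{m/2}\mathbb Z)^2$.

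**Theorem 2.1 ([11], see [14, Section 8]).** *Let $m$ be even and $0<\lambda\le1/2$. There are $D=\lambda^{-O(1)}$ permutations $\sigma_1,\dots,\sigma_D$ of $\{0,1\}^m$ such that, for every $\varphi:\{0,1\}^m\to[-B,B]$ and uniform $b$,*
$$\mathrm E_b\Big|\frac1D\sum_{d=1}^D\varphi(\sigma_d(b))-\mathrm E\varphi\Big|\le\lambda B.$$
*Given $d$, both $\sigma_d$ and its inverse can be computed in space $O(m+\log D)$.*

## 3 KNOCKOUT SELECTION NEEDS ONLY LINEAR MEMORY

In this section the algorithm may reread its random choices.

**Algorithm 1** Knockout CoEA.

```
Require: Game g, selection strength η, number of generations T.
for t = 0, ..., T−1 do
    Sample 2^t fresh predators and 2^t fresh prey uniformly.
    for i = 0, ..., t−1 do
        Pair the predators. From (x, x') keep x with probability
            (1 + η(g(x, y_i) − g(x', y_i)))/2, otherwise keep x'.
        Pair the prey. From (y, y') keep y with probability
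            (1 + η(g(x_i, y') − g(x_i, y)))/2, otherwise keep y'.
    Output the remaining pair as (x_t, y_t).
```

**Theorem 3.1.** *Suppose that a read-only table of $2^{O(n/\varepsilon^2)}$ random bits is available and is not counted as memory. For suitable parameters and rounded payoffs, Algorithm 1 can be implemented with $O(\varepsilon^{-2}n\log(1/\varepsilon))$ bits of memory and $2^{O(n/\varepsilon^2)}$ queries. On every game, its two output lists have expected gap at most $\varepsilon$.*

**Proof.** Let $\eta$ be the largest power of two not exceeding $\varepsilon/5$, and let $T:=n/\eta^2$. Round the payoffs down to multiples of $\eta$. This changes any gap by at most $\eta$.

Given the earlier outputs, $x_t$ and $y_t$ are independent. Call their conditional laws $p_t$ and $q_t$. Then $p_0$ is uniform and
$$p_{i+1}(x)=p_i(x)\bigl(1+\eta(g(x,y_i)-g(p_i,y_i))\bigr).$$
Use $p_T(x)\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and argue symmetrically for the prey. For all $x$ and $y$ this gives
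$$\sum_{t<T}g(x,y_t)\le\sum_{t<T}g(p_t,y_t)+2\eta T,\qquad \sum_{t<T}g(x_t,y)\ge\sum_{t<T}g(x_t,q_t)-2\eta T.$$
Both $g(p_t,y_t)$ and $g(x_t,q_t)$ have conditional expectation $g(p_t,q_t)$. Hence the expected gap is at most $4\eta$ in the rounded game and $5\eta$ in the original one.

For the implementation, view tournament $t$ as a binary tree of height $t$. The table holds a string for each leaf and coins for each inner node. For a predator node $\alpha$ and a prey node $\beta$ of equal height $i$, let $\mathrm{Pay}(\alpha,\beta)$ be the payoff between their winners.

At height zero this is one query. At height $i>0$, it takes five calls at height $i-1$. Two calls play the children of $\alpha$ against the root of prey tournament $i-1$, which decides the winning child. Two more decide the winning child of $\beta$. The fifth plays the winning children against each other.

A stack frame records which call is running and the earlier answers, in $O(\log(1/\eta))$ bits. It need not record node names, since the stack and the initial call determine them. The depth is at most $T$, and strings are read only at height zero. To output a champion, we descend from its root through the winning children. Altogether this takes $O(T\log(1/\eta))$ bits and $2^{O(T)}$ queries. □

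## 4 GROUP SELECTION SOLVES EVERY GAME IN ALMOST LINEAR MEMORY

We now state our main result.

**Theorem 4.1.** *There is a deterministic algorithm which, given $n$, $\varepsilon$ and query access to any game $g:\{0,1\}^n\times\{0,1\}^n\to[0,1]$, uses*
$$S=O\bigl(\varepsilon^{-2}n\log(n/\varepsilon)\bigr)$$
*bits of memory and time $2^{O(S)}$. It outputs two lists that form an $\varepsilon$-equilibrium, and a number within $\varepsilon$ of $\mathrm{val}$.*

Duplicating rows and columns until their number is a power of two gives the following.

**Corollary 4.2.** *For fixed $\varepsilon$, an $\varepsilon$-equilibrium of an $N\times N$ matrix game with entries in $[0,1]$, and its value up to additive error $\varepsilon$, can be computed in deterministic space $O(\log N\log\log N)$.*

The idea is to replace the table by one short seed per side. A seed describes a weighted population divided into groups. In each generation, groups grow according to their payoffs and then merge. To evaluate a group, we move the opponent's seed to its neighbours in an expander and afterwards restore it.

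The difficulty is that every generation uses the same two seeds. We therefore compare each estimate with its own average over all opposing seeds. Theorem 2.1 bounds this difference regardless of earlier errors. We then show that the averages describe a process with small regret. Random initial weights ensure that each important group is dominated by one member, so selecting groups is almost the same as selecting individuals.

### 4.1 The Algorithm

Let $\eta:=\varepsilon/8$, $T:=\lceil3n/\eta^2\rceil$ and $k:=\lceil18/\eta\rceil$. Let $K$ be the smallest power of two, and $\delta$ the largest power of two, such that
$$K\ge\frac{144n^2k^4}{\eta},\qquad \delta\le\frac{\eta}{144KT^2}.\tag{2}$$
A *seed* $a\in\{0,1\}^m$ encodes two functions
$$u_a:\{0,1\}^n\to[N],\qquad h_a:\{0,1\}^n\to[K]^T.$$
For uniform $a$, the two functions are independent, and each has uniform, pairwise independent values. An even $m=O(T\log K)$ suffices. We apply Theorem 2.1 with $B:=2n+T(1+\ln K)$ and $\lambda:=\delta/B$. All of $K$, $1/\delta$, $B$ and $D$ are $T^{O(1)}$.

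For a word $v$ over $[K]$, the *group* $C_a(v)$ consists of the strings $x$ for which $h_a(x)$ begins with $v$. We consider only non-empty groups, so sums over letters $r$ range over those with $C_a(vr)\ne\emptyset$. The empty word is denoted by $\circ$. In generation $i$ we use the words with $i+|v|<T$.

The initial weight of $x$ is $u_a(x)^{-2}$. Let $M_0(a,v)$ be the logarithm of the total initial weight of $C_a(v)$. Let $\pi_0(a,v)$ be the distribution on $C_a(v)$ proportional to these weights.

Algorithm 2 defines three procedures for the predator, with own seed $a$ and opposing seed $b$. Each predator object has a prey counterpart, marked by $Y$, obtained by exchanging the sides and using the payoff $1-g$.

**Algorithm 2** Group selection with recomputed payoffs.

1. $\displaystyle\mathrm{Weight}_i(a,v;b):=\frac1D\sum_{d=1}^D\mathrm{Trial}_i(a,v;\sigma_d(b))$.

2. $\mathrm{Trial}_i(a,v;b):=\hat M+\eta\,\mathrm{Play}_i(a,v;b,\circ)$. Here $\hat M:=M_0(a,v)$ if $i=0$, and otherwise $\hat M:=\mathrm{lse}\bigl((\mathrm{Weight}_{i-1}(a,vr;b))_r\bigr)$.

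3. $\mathrm{Play}_0(a,v;b,v'):=g(\pi_0(a,v),\pi_0^Y(b,v'))$. For $i>0$,
$$\mathrm{Play}_i(a,v;b,v'):=\sum_{r,r'}\hat\alpha_r\hat\beta_{r'}\,\mathrm{Play}_{i-1}(a,vr;b,v'r'),$$
where $\hat\alpha:=\mathrm{soft}\bigl((\mathrm{Weight}_{i-1}(a,vr;b))_r\bigr)$ and $\hat\beta:=\mathrm{soft}\bigl((\mathrm{Weight}^Y_{i-1}(b,v'r';a))_{r'}\bigr)$.

Each procedure evaluates its expression, using the values returned by its subcalls, to additive error at most $\delta$. It follows a fixed deterministic rule and returns $O(\log T)$ bits. From now on, the procedure names denote these returned values. By induction, Weight and Trial in generation $i$ have absolute value at most $2n+(i+1)(1+\ln K)\le B$.

**Lemma 4.3.** *Every call to these procedures can be evaluated with $O(T\log T)$ bits of memory.*

**Proof.** Two global registers hold the current predator seed and prey seed. Only Weight changes a register. It applies $\sigma_d$ before a subcall and $\sigma_d^{-1}$ afterwards, and keeps only $d$ to undo the change.

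A subcall changes each of the two words by at most appending one letter or resetting it to $\circ$. Frames record only these changes. The current words can be read from the stack and the initial arguments.

Each sum has $T^{O(1)}$ terms and is accumulated one term at a time. For lse and soft, we first compute the maximum and then the sum of the exponentials shifted by that maximum. Subcalls are repeated whenever their values are needed again. A frame therefore holds a constant number of counters and numbers, each of $O(\log T)$ bits. Within one generation, the longest chain of calls is Weight, Trial, Play. So the stack has at most $3T$ frames.

The remaining operations make no recursive calls and share one scratch area. They are expander steps, arithmetic, tests for empty groups, and the sums defining $M_0$ and $\mathrm{Play}_0$. The tests and sums enumerate strings or pairs of strings, using $O(n+\log T)$ bits of precision. The scratch area thus needs $O(T\log T)$ bits. □

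### 4.2 Errors Stay Small

The following quantities are used only in the analysis. Expectations are over uniform seeds. Define
$$W_i(a,v):=\mathrm E_b\,\mathrm{Trial}_i(a,v;b).$$
For $i>0$, let $\alpha:=\mathrm{soft}\bigl((W_{i-1}(a,vr))_r\bigr)$ and
$$M_i(a,v):=\mathrm{lse}\bigl((W_{i-1}(a,vr))_r\bigr),\qquad \pi_i(a,v):=\sum_r\alpha_r\,\pi_{i-1}(a,vr).\tag{3}$$
The two *mean populations* in generation $i$ are
$$p_i:=\mathrm E_a\,\pi_i(a,\circ),\qquad q_i:=\mathrm E_b\,\pi_i^Y(b,\circ).$$
They are determined by the game and the parameters, and depend on no seed.

Let $\hat\pi_i(a,v;b)$ be defined like $\pi_i(a,v)$, with $\hat\alpha$ in place of $\alpha$ at every level and $\hat\pi_0:=\pi_0$. Bilinearity and induction give
$$\bigl|\mathrm{Play}_i(a,v;b,v')-g\bigl(\hat\pi_i(a,v;b),\hat\pi_i^Y(b,v';a)\bigr)\bigr|\le(i+1)\delta\le T\delta.\tag{4}$$

**Lemma 4.4.** *For all $i$, $a$ and $v$,*
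$$\mathrm E_b|\mathrm{Weight}_i(a,v;b)-W_i(a,v)|\le2\delta,\qquad \mathrm E_b\|\hat\pi_i(a,v;b)-\pi_i(a,v)\|\le4Ki\delta.$$

**Proof.** For the first bound, apply Theorem 2.1 to $b\mapsto\mathrm{Trial}_i(a,v;b)$ and add the rounding error. Together with (1), this bound gives $\mathrm E_b\|\hat\alpha-\alpha\|\le4K\delta$. Moreover,
$$\|\hat\pi_i(a,v;b)-\pi_i(a,v)\|\le\|\hat\alpha-\alpha\|+\sum_r\alpha_r\|\hat\pi_{i-1}(a,vr;b)-\pi_{i-1}(a,vr)\|.$$
Since $\alpha$ does not depend on $b$, the second bound follows by induction. □

Define the error $e_i(a,v)$ by
$$W_i(a,v)=M_i(a,v)+\eta\,g(\pi_i(a,v),q_i)+e_i(a,v),\tag{5}$$
and let $\mathcal E(a):=\sum_{i<T}\max_v|e_i(a,v)|$. The next lemma controls all the exponentially many groups at once.

**Lemma 4.5.** $\mathrm E_a\,\mathcal E(a)\le12KT^2\delta$.

**Proof.** Let
$$\xi_i(a):=\mathrm E_b\|\hat\pi_i^Y(b,\circ;a)-\pi_i^Y(b,\circ)\|.$$
This measures how much the seed $a$ distorts the opponents. It does not depend on the group that plays against them. By Lemma 4.4 for the prey, $\mathrm E_a\xi_i(a)\le4KT\delta$.

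Now average the definition of $\mathrm{Trial}_i(a,v;b)$ over $b$. Rounding contributes at most $\delta$. By (1) and Lemma 4.4, replacing $\hat M$ by $M_i(a,v)$ costs at most $2K\delta$. By (4) and Lemma 4.4,
$$\bigl|\mathrm E_b\,\mathrm{Play}_i(a,v;b,\circ)-g(\pi_i(a,v),q_i)\bigr|\le T\delta+4KT\delta+\xi_i(a).$$
Hence $|e_i(a,v)|\le8KT\delta+\xi_i(a)$ for every $v$. Take the maximum over $v$, sum over $i$ and average over $a$. □

### 4.3 Small Regret

Selecting individuals against the mean prey populations would give the weights
$$w_t^a(x):=u_a(x)^{-2}\exp\Bigl(\eta\sum_{i<t}g(x,q_i)\Bigr).$$
Let $\omega_t^a:=w_t^a/\|w_t^a\|$. We first show that these weights are usually concentrated on few individuals.

**Lemma 4.6.** *For each $t<T$, with probability at least $1-3/k$ over $u_a$,*
$$\Bigl(\sum_x\sqrt{w_t^a(x)}\Bigr)^2\le4n^2k^4\,\|w_t^a\|.\tag{6}$$

**Proof.** Write $\sqrt{w_t^a(x)}=f(x)/u_a(x)$, where $f$ does not depend on $a$, and let $F:=\sum_xf(x)$. We have $\mathrm E[1/u_a(x)]\le(1+\ln N)/N\le2n/N$. By Markov's inequality, $\sum_xf(x)/u_a(x)\le2nkF/N$ except with probability $1/k$.

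Let $Z$ count the strings with $u_a(x)\le kNf(x)/F$. If $kf(x)\ge F$ for some $x$, then $Z\ge1$ surely. Otherwise
$$\mathrm EZ\ge\sum_x\bigl(kf(x)/F-1/N\bigr)=k-1.$$
Pairwise independence gives $\mathrm{Var}\,Z\le\mathrm EZ$, so $\Pr(Z=0)\le1/(k-1)$ by Chebyshev's inequality. If $Z\ge1$, then $\|w_t^a\|\ge(F/(kN))^2$. The two bounds together give (6). □

**Lemma 4.7.** *For each $t<T$, $\;\mathrm E_a\|\pi_t(a,\circ)-\omega_t^a\|\le\eta$.*

**Proof.** Fix $t$ and $a$, and omit $a$ from the notation. Let $v_i(x)$ be the prefix of $h(x)$ of length $t-i$. Starting from $z_0=z_0'=w_0$, define for $i<t$
$$z_{i+1}(x):=z_i(x)\exp\bigl(\eta\,g(\pi_i(v_i(x)),q_i)+e_i(v_i(x))\bigr),$$
$$z'_{i+1}(x):=z'_i(x)\exp\bigl(\eta\,g(x,q_i)+e_i(v_i(x))\bigr).$$
Thus $z$ credits an individual with the payoff of its group, and $z'$ credits it with its own payoff.

For $|v|=t-i$, the restriction of $z_i$ to $C(v)$ equals $e^{M_i(v)}\pi_i(v)$. This is the definition when $i=0$. If it holds for $i$ and $|v|=t-i-1$, then by (5) the restriction of $z_{i+1}$ to $C(vr)$ is $e^{W_i(vr)}\pi_i(vr)$. Summing over $r$ and using (3) proves it for $i+1$. In particular, $\pi_t(\circ)=z_t/\|z_t\|$.

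Assume for now that $\mathcal E\le1/2$. We have $e^{-\mathcal E}w_i\le z'_i\le e^{\mathcal E}w_i$ and $w_i\le w_t$ pointwise. Therefore
$$z_i'\le2w_t,\qquad\|z'_t-w_t\|\le2\mathcal E\|w_t\|.\tag{7}$$

Next we bound $\Delta_i:=\|z_i-z_i'\|$. In each group $C(v)$ with $|v|=t-i$, choose a *leader* that maximises $w_t$. Let $c_i$ be the total $w_t$-weight of all non-leaders in these groups.

Consider one group, with distribution $\pi=\pi_i(v)$ and leader $x^*$. The two update factors of a member $x$ are at most $e^{5/8}<2$. They differ by at most
$$2\eta\,|g(\pi,q_i)-g(x,q_i)|\le(1-\pi(x))/4.$$
Since $\sum_x\pi(x)(1-\pi(x))\le2(1-\pi(x^*))$ and $z_i$ is proportional to $\pi$ on the group,
$$\sum_{x\in C(v)}z_i(x)(1-\pi(x))\le2\sum_{x\in C(v)\setminus\{x^*\}}z_i(x).$$
By (7), the total $z_i$-weight of all non-leaders is at most $\Delta_i+2c_i$. Summing over the groups yields
$$\Delta_{i+1}\le2\Delta_i+\tfrac12(\Delta_i+2c_i)\le3(\Delta_i+c_i).$$
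As $\Delta_0=0$, we obtain $\Delta_t\le\sum_{i<t}3^{t-i}c_i$. The normalisations of two positive vectors $z,w$ are at distance at most $2\|z-w\|/\|w\|$. Hence, by (7),
$$\|\pi_t(\circ)-\omega_t\|\le4\mathcal E+\frac2{\|w_t\|}\sum_{i<t}3^{t-i}c_i.\tag{8}$$
This also holds when $\mathcal E>1/2$, because the left side is at most $2$.

It remains to average over $a$. Pairing each non-leader with its leader shows that
$$c_i\le\sum_{x\ne x':\ v_i(x)=v_i(x')}\sqrt{w_t(x)w_t(x')}.$$
Fix $u$ such that (6) holds. The weights $w_t$ do not depend on $h$, and two distinct strings share a prefix of length $t-i$ with probability $K^{-(t-i)}$. Thus $\mathrm E_hc_i\le4n^2k^4K^{-(t-i)}\|w_t\|$. Also $\sum_{j\ge1}(3/K)^j\le6/K$.

We use (8) when (6) holds, and the bound $2$ otherwise. Lemmas 4.5 and 4.6 give
$$\mathrm E_a\|\pi_t(a,\circ)-\omega_t^a\|\le\frac6k+48KT^2\delta+\frac{48n^2k^4}K.$$
By the choice of $k$ and (2), each term is at most $\eta/3$. □

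We now combine the lemmas.

**Proof of Theorem 4.1.** For every seed $a$, the inequality $e^z\le1+z+z^2$ on $[0,1]$ gives
$$\|w^a_{t+1}\|\le\|w^a_t\|\exp\bigl(\eta\,g(\omega_t^a,q_t)+\eta^2\bigr).$$
We also have $\|w_0^a\|\le N$ and $w_T^a(x)\ge N^{-2}\exp(\eta\sum_{t<T}g(x,q_t))$. Let $\bar p$ and $\bar q$ be the averages of $p_t$ and $q_t$ over $t<T$. Taking logarithms shows that, for every $x$,
$$g(x,\bar q)\le\frac1T\sum_{t<T}g(\omega_t^a,q_t)+\eta+\frac{3\ln N}{\eta T}.$$
The last term is at most $\eta$. Averaging over $a$ and applying Lemma 4.7 gives
$$\max_xg(x,\bar q)\le\frac1T\sum_{t<T}g(p_t,q_t)+3\eta.$$
The same argument for the prey gives $\min_yg(\bar p,y)\ge\frac1T\sum_{t<T}g(p_t,q_t)-3\eta$. Therefore $\mathrm{Gap}(\bar p,\bar q)\le6\eta$.

To generate a predator, take $t<T$ and seeds $a,b$. Starting from $\circ$, choose $t$ letters according to the successive vectors $\hat\alpha$, and then choose a string according to $\pi_0$. This samples $\hat\pi_t(a,\circ;b)$. Each of these at most $T$ choices can be implemented within $\ell_1$-distance $\delta$ by comparing cumulative sums with a string of coins. A letter needs $O(\log T)$ coins and the final choice needs $O(n+\log T)$.

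The algorithm enumerates all $t$, $a$, $b$ and all coin strings of one fixed length $O(T\log T)$, and outputs the resulting predators. By Lemma 4.4, this list is within distance $4KT\delta+T\delta\le\eta/2$ of $\bar p$. The prey list is generated likewise, so the two lists have gap at most $7\eta$. Averaging $g$ over all pairs of entries, to precision $\eta$, gives $\mathrm{val}$ within $8\eta=\varepsilon$.

By Lemma 4.3, all of this takes $O(T\log T)=O(\varepsilon^{-2}n\log(n/\varepsilon))$ bits. The time bound follows because a halting deterministic computation cannot repeat a configuration. □

## 5 BOUNDED POPULATIONS CANNOT KEEP A MAXIMIN-SOLUTION

The algorithms above can return to an individual that they no longer hold. We now consider conventional CoEAs, which keep no record from which to rebuild a discarded individual.

A *$\mu$-slot CoEA* has $\mu\ge2$ slots for predators and $\mu$ for prey, initialised uniformly at random. Parents, offspring and archived individuals all occupy slots. In each step it does one of the following:

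- It evaluates $g$ on a predator slot and a prey slot.
- It chooses a number $j$, copies a string to another slot on the same side, and flips a uniformly random set of $j$ bits in the copy.

Its choices may depend arbitrarily on its own coins and on all payoffs seen so far, but it does not inspect the strings. This covers all unary unbiased mutation operators [17], any payoff-based selection rule, and unlimited storage of past payoffs. RLS-PD is an example with $\mu=2$.

**Theorem 5.1.** *There is a constant $c$ such that the following holds. Let $\mu\ge2$, let $s>9\mu$ be a power of two, and let $n\ge2^{c\mu^2\log s}$. There are a game $g$ on $n$-bit strings with payoffs in $\{0,1\}$ and a prey distribution $q^*$ such that:*

1. *Some list of $s$ predators has payoff at least $1-4\mu/s$ against every prey.*
2. *For every $\mu$-slot CoEA and every step $t$, the expected maximum of $g(x,q^*)$ over the predators $x$ in its slots is at most $5\mu/s$.*

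*Hence, whichever stored predator is output in each step, $\mathrm E\,R(H)\ge(1-9\mu/s)H$ for all $H$. For CoEAs whose new strings are only exact copies or uniform samples, such a game exists already for $n\ge c\mu^2\log s$.*

Taking $s=\Theta(\mu)$ with $s\ge90\mu$ shows that, with uniform sampling, $\Omega(\sqrt{n/\log n})$ slots are needed to bring the expected regret per step below $0.9$ on all games.

In the game below, a player's claims can be verified only by many opponents whose own claims have been verified. With few slots, one of these opponents must be created and discarded during the player's lifetime. This nesting eventually exhausts the slots.

### 5.1 The Game

Let $\mathbb F$ be the field with $2s$ elements. Call half of its elements *types*, and fix a bijection $\tau\mapsto\bar\tau$ from the types to the other half. Let $L:=2\mu+1$.

A *phenotype* consists of a type and some polynomials over $\mathbb F$ of degree at most $4\mu$. The predator owns $P_1,P_3,\dots,P_L$ and the prey owns $P_2,P_4,\dots,P_{L-1}$. Put $P_0:=0$. For $j\in[L]$, *check $j$* is the field element
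$$P_j(\tau)-P_{j-1}(\bar\rho),$$
where $\rho$ is the type of the owner of $P_j$ and $\tau$ is the opponent's type. If check $j$ is the first non-zero check, the owner of $P_j$ loses. If all checks vanish, the predator wins.

A phenotype is *honest* if all its polynomials are zero. Suppose that a dishonest player, whose first non-zero polynomial is $P_j$, meets an honest opponent of uniform type $\tau$. All earlier checks vanish, and $P_j(\tau)=0$ for at most $4\mu$ types. So the dishonest player wins with probability at most $4\mu/s$.

Each side has $2^\ell$ phenotypes for some $\ell=O(\mu^2\log s)$, and we identify them with $\mathbb F_2^\ell$. Label $2^\ell-1$ bit positions by the distinct non-zero vectors and all other positions by zero. The phenotype of a string is the sum of the labels of its 1-bits.

A uniform string has a uniform phenotype. Flipping $j$ random bits adds a vector whose law is invariant under all invertible linear maps. Hence a mutant keeps its parent's phenotype with a probability depending only on $j$ and the side, and is otherwise uniform on the other phenotypes.

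### 5.2 Large Regret

**Lemma 5.2.** *At any fixed step, any fixed predator slot holds an honest phenotype with probability at most $1/(2s)$.*

**Proof.** We simulate the run using independent uniform phenotypes, called *draws*. A mutation either copies the parent's draw, or makes fresh draws in the offspring's slot until one differs from the parent. Each draw takes its own unit of time. Its *lifetime* is the interval during which some slot holds it, cut off at the step under consideration. At most $\mu$ draws per side are alive at once.

Condition on all coins, all types and all checks in the evaluated matches. For each fresh draw with the same type as its parent, also condition on the differences between their polynomials. This information determines the course of the run, including all lifetimes. Given it, the polynomials of the draws are uniform on the solution set of a system of linear equations.

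It suffices to find a solution of the homogeneous system in which the draw in our slot has non-zero $L$-th polynomial. Adding its multiples partitions the solution set into lines of $2s$ points, and the draw is honest at no more than one point of each line.

Merge draws of the same side and type with intersecting lifetimes, transitively, into *families*. The lifetime of a family is the union of its members' lifetimes, which is an interval. Distinct families of the same side and type have disjoint lifetimes, and at most $\mu$ families per side are alive at once. We say that two families *meet* if their lifetimes intersect.

We assign the same polynomials $Q^I_j$ to all members of a family $I$, which satisfies the difference equations. Put $Q_0=Q_{L+1}=0$. Let $I$ of type $\rho$ and $J$ of type $\tau$ be opposing families that meet. Their checks vanish if all polynomials $Q_1$ are zero and
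$$Q_j^I(\tau)=Q^J_{j-1}(\bar\rho),\qquad Q_j^I(\bar\tau)=Q^J_{j+1}(\rho)\qquad\text{for all } j \text{ owned by } I.\tag{9}$$
It is enough to have (9) for one of the two orders of $I$ and $J$.

For opposing families, write $I\prec J$ if the lifetime of $I$ lies inside that of $J$ and contains neither of its endpoints. Call $\tau$ *exposed* for $I$ if some opposing family $J$ of type $\tau$ meets $I$ and $J\not\prec I$. Such a family is alive at an endpoint of the lifetime of $I$. So at most $2\mu$ types are exposed for $I$.

Process the families in order of decreasing length of lifetime. For each exposed $\tau$, prescribe the values of every $Q_j^I$ at $\tau$ and $\bar\tau$ as follows. If $I\prec J$ for a family $J$ of type $\tau$, then $J$ is unique and already processed, and we use (9). Otherwise we prescribe zero. These are values at no more than $4\mu$ distinct points, so we can interpolate.

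If all prescribed values vanish, we choose the zero polynomial, with one exception. For the family $I_0$ of our draw, we choose $Q_L^{I_0}\ne0$. This is possible because all families processed before $I_0$ receive only zero polynomials, and degree $4\mu$ is allowed.

Now let opposing families $I$ and $J$ meet. If $I\prec J$ or $J\prec I$, then (9) holds in that order by construction. Otherwise, the type of each is exposed for the other. No family $J'$ with the type of $J$ satisfies $I\prec J'$, since it would meet $J$ and so equal $J$. The same holds with the roles exchanged. Thus all values in (9) are zero.

Finally, induction on the processing order shows that $Q_j^I\ne0$ requires a chain $I=I_d\prec\dots\prec I_0$ with $d\ge L-j$. These $d+1$ families are alive together, so $d+1\le2\mu$ and hence $j\ge2$. All polynomials $Q_1$ are therefore zero, as required. □

**Proof of Theorem 5.1.** An honest predator beats every honest prey. By Section 5.1, the list of the $s$ honest predators therefore satisfies the first claim.

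Let $q^*$ be uniform on the honest prey. Every dishonest predator has payoff at most $4\mu/s$ against $q^*$. By Lemma 5.2, some predator slot is honest with probability at most $\mu/(2s)$. This proves the second claim. The regret bound follows from $\mathrm{val}\ge1-4\mu/s$ and $\min_y\sum_tg(x_t,y)\le\sum_tg(x_t,q^*)$.

If new strings are only copies or uniform samples, let the first $\ell$ bits encode the phenotype directly. Each sample is then a fresh draw, and the proof of Lemma 5.2 applies without rejections. □

## 6 CONCLUSION

We showed that an approximate mixed equilibrium can be played with much less memory than it takes to list its strategies. For fixed accuracy, $O(n\log n)$ bits suffice deterministically on every zero-sum game with $n$-bit strategies and payoffs in $[0,1]$. With a read-only random table, $O(n)$ bits suffice. In contrast, no constant number of slots suffices for CoEAs that only observe payoffs and apply unary unbiased mutation, even with unlimited time.

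Some questions remain open. Can the factor $\log\log N$ in Corollary 4.2 be removed, giving deterministic logarithmic space? Can its running time of $N^{O(\log\log N)}$ be made polynomial in the same space? Is the bound $\Omega(\sqrt{n/\log n})$ for uniform sampling tight? It would also be useful to identify structured games on which an archive can be replaced by recomputation in time polynomial in $n$.
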